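# The Order of Convergence of a Semi-smooth Newton Method for Regularized State-constrained Control of the Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the *max-min* semi-smooth Newton method for Moreau-Yosida regularized state-constrained control of the stationary two-dimensional Navier-Stokes equations. De los Reyes and Kunisch obtained local superlinear convergence under smallness conditions on the state and the adjoint state. We replace these by a second-order condition and then establish an order of convergence. Suppose that the bounds are constant and are attained only inside the control region. Near a stationary local solution with quadratic growth, the Q-order exceeds one if the target is real analytic and only one velocity component is constrained. It also exceeds one for a full box if the target is smooth and two explicit determinants of its derivatives have zeros of bounded order. In the latter case the guaranteed order is independent of the viscosity and of the regularization parameter. Strict complementarity and the usual measure condition on almost active sets are not assumed, but derived from the optimality system. Examples show that the order can be arbitrarily close to one for analytic targets, and that no order above one holds for general smooth targets.

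*Mathematics Subject Classifications:* 35B60, 35Q35, 49M15, 65J15, 65K10.

*Keywords:* Optimal control, Navier-Stokes equations, state constraints, semi-smooth Newton methods, order of convergence, unique continuation.

## 1. Introduction

This article concerns the speed with which a semi-smooth Newton method solves the problem

$$\begin{cases}\min\ J_\gamma(y,u)=\frac12\int_\Omega|y-z_d|^2dx+\frac\alpha2\int_{\tilde\Omega}|u|^2dx+\frac\gamma2\int_\Omega|\beta(y)|^2dx\\ \text{subject to}\\ -\nu\Delta y+(y\cdot\nabla)y+\nabla p=\mathcal Bu\quad\text{in }\Omega\\ \operatorname{div}y=0\quad\text{in }\Omega\\ y=g\quad\text{on }\Gamma,\end{cases}\tag{$\mathcal P_\gamma$}$$

where $\Omega\subset\mathbb R^2$ and $\beta(y)=\max(0,y-y_b)+\min(0,y-y_a)$ componentwise. The last integral is the Moreau-Yosida regularization of the state constraint $y_a\le y\le y_b$.

For linear state equations, this regularization was combined with the semi-smooth Newton method of [14], [20] in [15], [17]. De los Reyes and Kunisch [9] carried the approach over to $(\mathcal P_\gamma)$. Their main result [9, Theorem 4.2] gives local superlinear convergence if the optimal state and the adjoint state are small relative to the viscosity. It gives no order of convergence.

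The sharper results known to us rest on hypotheses about the unknown solution. For control constrained semilinear problems, Casas and Mateos [8] prove superlinear convergence under a no-gap second-order condition and strict complementarity; see also [7]. Ulbrich [20] and Schiela [18] obtain orders above one by assuming that the set where the switching function is within $t$ of a kink has measure $O(t^\theta)$. A hypothesis of this kind also underlies the order $3/2$ in [16]. Among recent globalized methods, that of [22] avoids it and is shown to converge superlinearly, while the orders in [1] presuppose higher-order semi-smoothness.

Here we first show that a second-order condition can replace both smallness conditions of [9], even if the linearized state equation is singular (Theorem 4.2). This step uses standard tools. Our main contribution is to *prove* the measure condition. Let the bounds be constant and attained only in $\tilde\Omega$. For $\tilde\Omega=\Omega$, the latter just means that $g$ does not touch the bounds. At a stationary local solution with quadratic growth, the unmodified algorithm of [9] then has the following properties (Theorem 4.3).

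- If $z_d$ is analytic and one component is constrained, the state meets the bounds with a finite maximal order $k$. The method has every Q-order below $1+1/k$.
- If $z_d$ is smooth and the two determinants (17) have zeros of order at most $j$, the method has Q-order $1+\theta(j)>1$ for the full box. This condition involves only $z_d$ and generically holds with $j=1$.

The threshold $1+1/k$ is sharp for every even $k$, and smoothness of $z_d$ alone yields no order (Theorem 5.1). For a full box and an analytic target for which one of the determinants vanishes identically, we obtain superlinear convergence but leave the order open in general. All convergence results are local, and the radius of convergence may depend on $\gamma$.

Section 2 contains the optimality system and the second-order conditions. In Sect. 3 we estimate the measure of the set where the state is close to a bound. The algorithm is analyzed in Sect. 4, and the examples are given in Sect. 5.

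## 2. Problem Statement and Optimality System

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^2$ boundary $\Gamma$. Let $\tilde\Omega\subset\Omega$ be open and nonempty, and let $\mathcal B$ denote extension by zero. We fix $\nu,\alpha,\gamma>0$ and $z_d\in\mathbf L^2(\Omega)$, and assume that $g$ is the trace of a solenoidal field $\hat y\in\mathbf H^2(\Omega)$. Each component of $y_a$ and $y_b$ is either in $L^\infty(\Omega)$ or identically infinite, and $y_a<y_b$.

The $\mathbf L^2$ product and norm carry no index. We set
$$V=\{v\in\mathbf H^1_0(\Omega):\operatorname{div}v=0\},\qquad \mathcal W=V\cap\mathbf H^2(\Omega),\qquad c(u,v,w)=((u\cdot\nabla)v,w).$$
Let $H$ be the $\mathbf L^2$ closure of $V$ and $\Pi$ the orthogonal projection onto $H$. The Stokes operator $-\Pi\Delta:\mathcal W\to H$ is an isomorphism [19]. We also use interior $W^{m,p}$ regularity for the Stokes system [11] and the following three results.

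**(T1)** (Aronszajn [2], including his remark on systems.) Let $Y\in H^2_{loc}(D;\mathbb R^m)$, with $D$ open and connected, satisfy $|\Delta Y|\le C(|Y|+|\nabla Y|)$ locally. If $Y$ vanishes to infinite order at a point, then $Y\equiv0$.

**(T2)** (Remez inequality [3].) If $P\ne0$ is a polynomial of degree at most $k$, possibly vector valued, and $Q$ is a square, then $|\{x\in Q:|P(x)|\le t\sup_Q|P|\}|\le C_kt^{1/k}|Q|$.

**(T3)** (Sublevel estimate of van der Corput type [6].) Let $\varphi$ be of class $C^j$ near a compact set $\mathcal K$, and let its zeros in $\mathcal K$ have order at most $j$. Then $|\{x\in\mathcal K:|\varphi(x)|\le t\}|\le Ct^{1/j}$.

For $y\in\hat y+\mathcal W$, define operators from $\mathcal W$ to $H$ by
$$L(y)v=\Pi(-\nu\Delta v+(y\cdot\nabla)v+(v\cdot\nabla)y),\qquad L^\star(y)\ell=\Pi(-\nu\Delta\ell-(y\cdot\nabla)\ell+(\nabla y)^T\ell).$$
Both are compact perturbations of an isomorphism and thus have index zero. The kernel of each is orthogonal to the range of the other, and a count of dimensions shows that it is the whole orthogonal complement. Consequently,
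$$\ell,f\in H,\quad(L(y)v,\ell)=(f,v)\ \text{ for all }v\in\mathcal W\quad\Longrightarrow\quad\ell\in\mathcal W,\quad L^\star(y)\ell=f.\tag{1}$$

Let $X=\mathcal W\times H$. For $\mathbf x=(y,\lambda)\in(\hat y,0)+X$, define $F(\mathbf x)\in X'$ by
$$\langle F(\mathbf x),(v,\ell)\rangle=(L(y)v,\lambda)+(y-z_d+\gamma\beta(y),v)+(-\nu\Delta y+(y\cdot\nabla)y-\alpha^{-1}\mathcal B\mathcal B^\star\lambda,\ell).$$
Throughout, $\bar{\mathbf x}=(\bar y,\bar\lambda)$ is a *stationary point*, that is, a zero of $F$. We put $\bar u=\alpha^{-1}\mathcal B^\star\bar\lambda$ and $\bar\mu=\gamma\beta(\bar y)$. By (1), $\bar\lambda\in\mathcal W$, and we recover the optimality system of [9]:
$$\begin{aligned}-\nu\Delta\bar y+(\bar y\cdot\nabla)\bar y+\nabla\bar p&=\mathcal B\bar u,\\ -\nu\Delta\bar\lambda-(\bar y\cdot\nabla)\bar\lambda+(\nabla\bar y)^T\bar\lambda+\nabla\bar\phi&=z_d-\bar y-\bar\mu.\end{aligned}\tag{2}$$
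By the multiplier rule, every local solution is stationary if $\tilde\Omega=\Omega$ or if $L(\bar y)$ is invertible.

Since $\bar u$ is bounded, $\bar y\in\mathbf W^{2,p}_{loc}(\Omega)$ for all $p<\infty$. Write $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$. For solenoidal $y$ and $\ell$, differentiation gives
$$\operatorname{curl}\big((\nabla y)^T\ell-(y\cdot\nabla)\ell\big)=-y\cdot\nabla\operatorname{curl}\ell+2(\operatorname{curl}y+2\partial_2y_1)\partial_1\ell_1-2\partial_1y_1(\partial_1\ell_2+\partial_2\ell_1).\tag{3}$$

The next lemma is a simple case of unique continuation for Stokes type systems (cf. [10]).

**Lemma 2.1:** *If $\ell\in H$ is orthogonal to the range of $L(\bar y)$ and vanishes on $\tilde\Omega$, then $\ell=0$. Hence $(v,h)\mapsto L(\bar y)v-\Pi\mathcal Bh$ maps $\mathcal W\times\mathbf L^2(\tilde\Omega)$ onto $H$.*

*Proof:* By (1) and interior regularity, $\ell\in\mathbf H^3_{loc}(\Omega)$ and $L^\star(\bar y)\ell=0$. By (3) and the identity $\Delta\ell=(-\partial_2,\partial_1)\operatorname{curl}\ell$, the vector $(\ell,\operatorname{curl}\ell)$ satisfies the inequality in (T1). Thus $\ell=0$. The range in the second assertion is therefore dense. It is closed because it contains a closed subspace of finite codimension. □

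Let $\chi_i^+$ be the indicator function of $\{\bar y_i\notin[y_{a,i},y_{b,i}]\}$. We define the *contact sets*
$$Z_i=\{x\in\bar\Omega:\bar y_i(x)\in\{y_{a,i}(x),y_{b,i}(x)\}\},\qquad Z=Z_1\cup Z_2,$$
and the function
$$m(t)=\sum_{i=1}^2\ \sum_{b\in\{y_{a,i},y_{b,i}\}}|\{0<|\bar y_i-b|\le t\}|.$$
Note that $m(t)\to0$ as $t\to0$.

For measurable $\chi:\Omega\to[0,1]^2$, acting componentwise, define $G_\chi(\mathbf x):X\to X'$ by
$$\begin{aligned}\langle G_\chi(\mathbf x)(v,\ell),(v',\ell')\rangle={}&(L(y)v,\ell')+(L(y)v',\ell)-\alpha^{-1}(\mathcal B^\star\ell,\mathcal B^\star\ell')\\&+(v+\gamma\chi v,v')+c(v,v',\lambda)+c(v',v,\lambda).\end{aligned}$$
We also introduce
$$\mathcal T=\{(v,h)\in\mathcal W\times\mathbf L^2(\tilde\Omega):L(\bar y)v=\Pi\mathcal Bh\},$$
$$q_\chi(v,h)=\|v\|^2+\alpha\|h\|^2+\gamma(\chi v,v)+2c(v,v,\bar\lambda),$$
and denote the associated symmetric bilinear form by $q_\chi[\cdot,\cdot]$. If $G_\chi(\bar{\mathbf x})(v,\ell)=(\varphi,0)$ with $\varphi\in\mathcal W'$, and $h=\alpha^{-1}\mathcal B^\star\ell$, then
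$$(v,h)\in\mathcal T\quad\text{and}\quad q_\chi[(v,h),(v',h')]=\langle\varphi,v'\rangle\quad\text{for all }(v',h')\in\mathcal T.\tag{4}$$
The second-order condition reads
$$q_{\chi^+}(v,h)>0\quad\text{for all }(v,h)\in\mathcal T\setminus\{0\}.\tag{SSC}$$

**Remark 2.2:** The hypotheses of [9, Theorem 4.2] imply (SSC). Let $\mathcal M=\sup_{v\in V}|c(v,\bar y,v)|/\|\nabla v\|^2$, let $\mathcal N$ be the norm of $c$ on $V^3$, and let $C_P$ be the Poincaré constant. The hypotheses are $\nu>\mathcal M$ and $16C_P^2\mathcal N\|\nabla\bar\lambda\|<\alpha(\nu-\mathcal M)^2$. On $\mathcal T$ they give $(\nu-\mathcal M)\|\nabla v\|\le C_P\|h\|$, and so $2|c(v,v,\bar\lambda)|\le\frac\alpha8\|h\|^2$.

**Lemma 2.3:** *Under (SSC), $G_\chi(\bar{\mathbf x})$ is an isomorphism whenever $\chi^+\le\chi\le1$.*

*Proof:* The form $-\nu(\Delta v,\ell')-\nu(\Delta v',\ell)-\alpha^{-1}(\mathcal B^\star\ell,\mathcal B^\star\ell')$ defines a triangular isomorphism. The remaining terms are compact, because $\mathcal W$ embeds compactly in $\mathbf H^1(\Omega)\cap\mathbf C(\bar\Omega)$. It therefore suffices to prove injectivity. For $(v,\ell)$ in the kernel, (4) gives $q_{\chi^+}(v,h)\le q_\chi(v,h)=0$. Thus $v=0$ and $\mathcal B^\star\ell=0$. Then $\ell$ is orthogonal to the range of $L(\bar y)$, and Lemma 2.1 applies. □

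We say that *quadratic growth* holds if, for some $c_0>0$,
$$J_\gamma(y,u)\ge J_\gamma(\bar y,\bar u)+c_0\big(\|y-\bar y\|_{\mathbf H^2}^2+\|u-\bar u\|^2\big)$$
for all feasible pairs near $(\bar y,\bar u)$ in $\mathbf H^2\times\mathbf L^2$. The following argument is classical; see [21] for second-order conditions with singular linearizations in the semilinear case.

**Lemma 2.4:** *Let $(\bar y,\bar u)$ be a local solution and let $|Z|=0$. Then quadratic growth, (SSC) and injectivity of $G_{\chi^+}(\bar{\mathbf x})$ are equivalent.*

*Proof:* For feasible $(\bar y+v,\bar u+h)$, stationarity gives
$$J_\gamma(\bar y+v,\bar u+h)-J_\gamma(\bar y,\bar u)=\tfrac12\|v\|^2+\tfrac\alpha2\|h\|^2+c(v,v,\bar\lambda)+\gamma I(v),\tag{5}$$
where $I(v)=\int_0^1(\beta(\bar y+tv)-\beta(\bar y),v)\,dt\ge0$. Since $|Z|=0$, dominated convergence yields $s_j^{-2}I(s_jv_j)\to\frac12(\chi^+v,v)$ whenever $s_j\downarrow0$ and $v_j\to v$ uniformly. By Lemma 2.1 and the implicit function theorem, every element of $\mathcal T$ is tangent to a feasible curve. Hence $q_{\chi^+}\ge0$ on $\mathcal T$, and quadratic growth implies (SSC).

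Suppose that (SSC) holds and quadratic growth fails. Then there are feasible increments $s_j(v_j,h_j)$, with $s_j\downarrow0$ and $(v_j,h_j)$ of norm one, for which (5) is $o(s_j^2)$. Along a subsequence, $(v_j,h_j)$ converges weakly to an element of $\mathcal T$ at which $q_{\chi^+}\le0$. This limit is zero. Now (5) gives $h_j\to0$, and the state equation gives $v_j\to0$ in $\mathcal W$, a contradiction.

By Lemma 2.3, (SSC) implies injectivity. If (SSC) fails, some nonzero $(v,h)\in\mathcal T$ has $q_{\chi^+}(v,h)=0$. Since the form is nonnegative on $\mathcal T$, the functional $q_{\chi^+}[(v,h),\cdot]$ vanishes there. By Lemma 2.1 it equals $(v',h')\mapsto-(L(\bar y)v'-\Pi\mathcal Bh',\ell)$ for some $\ell\in H$. Then $\alpha h=\mathcal B^\star\ell$, and $(v,\ell)\ne0$ lies in the kernel of $G_{\chi^+}(\bar{\mathbf x})$. □

## 3. Contact Sets of the Regularized Problems

In this section we show that $|Z|=0$ and estimate $m(t)$. No second-order condition is needed, but the following is assumed throughout.

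**Assumption 3.1:** The bounds are constant, $Z\subset\tilde\Omega$, and $z_d$ is of class $C^\infty$ in $\tilde\Omega$.

There are two obstacles. The state has only finitely many derivatives in general, so (T3) does not cover contact of high order. Moreover, a single velocity component satisfies no closed differential inequality, so the doubling theory of [12] does not apply to it directly.

### 3.1. Approximation by polynomials

We omit the bars. The set $Z$ is compact, and we fix a compact neighborhood $\mathcal K\subset\tilde\Omega$ of it. Since $\mu$ is locally Lipschitz, bootstrapping in (2) gives $\lambda\in\mathbf W^{3,p}_{loc}(\tilde\Omega)$ and $y\in\mathbf W^{5,p}_{loc}(\tilde\Omega)$ for all $p<\infty$.

By exchanging the coordinates, it suffices to study $w=y_1-b$, where $b$ is a finite bound of the first component. We call a function $W$ *admissible* on a disc $B_\rho(x)\subset\mathcal K$, $\rho\le1$, in two cases:

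- $W=w$, and $y_2$ attains no bound in the disc. Then $\sigma:=1+\gamma\chi_2^+$ is constant there.
- $W=(w,y_2-b')$, where $b'$ is a finite bound of the second component. Then we set $\sigma:=1$.

Put $\omega=\operatorname{curl}y$, $\xi=\operatorname{curl}\lambda$ and $\zeta=\operatorname{curl}z_d$. We have $\operatorname{curl}\mu=\gamma\chi_2^+\omega+\gamma(\chi_2^+-\chi_1^+)\partial_2w$. Hence (2) and (3) give
$$\begin{aligned}\Delta y&=(-\partial_2\omega,\partial_1\omega),\qquad\Delta\lambda_1=-\partial_2\xi,\\ \nu\Delta\omega&=y\cdot\nabla\omega-\xi/\alpha,\\ \nu\Delta\xi&=-y\cdot\nabla\xi+(\sigma+2\partial_1\lambda_1)\omega-\zeta+f,\end{aligned}\tag{6}$$
where $f=a\cdot\nabla w+(1+\gamma\chi_2^+-\sigma)\omega$ and the field $a$ is bounded on $\mathcal K$. With $U=(y,\lambda_1,\omega,\xi)$, which is of class $C^1\cap H^2_{loc}$, the system has in both cases the form
$$\Delta U=\Phi(x,U,\nabla U)+\mathbf f,\qquad|\mathbf f|\le C|\nabla W|.$$
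The function $\Phi$ is smooth, and it is affine in $\nabla U$.

Write $\|v\|_{x,r}=\sup_{B_r(x)}(|v|+r|\nabla v|)$. For an integer $k\ge1$ and $s\in[0,1]$, we call $W$ *$(k,s)$-flat on $B_\rho(x)$* if
$$\|W\|_{x,R\rho}\le R^{k+1/2}\quad\text{for all }R\in[s,1],\ R>0.$$
The constants below may depend on $k$, the data and the stationary point, but not on $x$, $\rho$ or $s$. The first lemma is a pointwise Schauder estimate in the manner of [4], [5], stopped at the scale $s$.

**Lemma 3.2:** *Let $W$ be admissible and $(k,s)$-flat on $B_\rho(x)$. Then there is a polynomial $P$ of degree at most $k+1$ such that*
$$|D^jP(x)|\le C\rho^{-j}\quad(j\ge0),\qquad\|U-P\|_{x,R\rho}\le CR^{k+3/2}\quad(s\le R\le1).\tag{7}$$
*If $P_W$ denotes the corresponding approximation of $W$, then*
$$\begin{aligned}|D^jP_W(x)|&\le Cs^{1/2}\rho^{-j}&&(j\le k),\\ |D^j(\Delta P-\Phi(\cdot,P,\nabla P))(x)|&\le Cs^{1/2}\rho^{-j-2}&&(j\le k-1).\end{aligned}\tag{8}$$

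*Proof:* Rescale $B_\rho(x)$ to $B_1(0)$. Since $\rho\le1$ and $\Phi$ is affine in $\nabla U$, the bounds for $U$ in $C^1$ and for the derivatives of $\Phi$ remain uniform. Moreover, $|\mathbf f|\le CR^{k-1/2}$ on $B_R$ for $R\in[s,1]$.

We construct polynomials $P_j$ of degree at most $j$, for $0\le j\le k+1$, with bounded coefficients and
$$\|U-P_j\|_{0,R}\le CR^{j+1/2}\quad(s\le R\le1).$$
Take $P_0=U(0)$. Given $P_j$ with $j\le k$, let $T$ be the Taylor polynomial of degree $j-1$ of $\Phi(\cdot,P_j,\nabla P_j)$, with $T=0$ if $j=0$. Choose $T'$ of degree at most $j+1$, with bounded coefficients and $\Delta T'=T$. Then $Y=U-T'$ satisfies $|\Delta Y|\le CR^{j-1/2}$ on $B_R$ for $R\in[s,1]$.

Let $R_i=\tau^i$ with $\tau\le1/2$, and let $h_0=0$. Suppose that $R_i\ge s$ and that $h_i$ is a harmonic polynomial with $\|Y-h_i\|_{0,R_i}\le C_1R_i^{j+3/2}$. On $B_{R_i}$, split $Y-h_i$ into a harmonic function and a function with zero boundary values. The latter has norm at most $CR_i^{j+3/2}$. Let $h_{i+1}-h_i$ be the Taylor polynomial of degree $j+1$ of the former. Interior estimates for harmonic functions give
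$$\|Y-h_{i+1}\|_{0,R_{i+1}}\le C(\tau^{j+2}C_1+1)R_i^{j+3/2}\le C_1R_{i+1}^{j+3/2},$$
if first $\tau$ is chosen small and then $C_1$ large. They also give $\|h_{i+1}-h_i\|_{0,R}\le CR_i^{1/2}R^{j+1}$ for $R\ge R_i$. Let $h$ be the last $h_i$, or the limit if $s=0$. Summing the increments shows that $P_{j+1}=T'+h$ has the required properties. Note that $\Delta P_{j+1}=T$.

Now $P=P_{k+1}$ satisfies (7). Both $\|P_W\|_{0,R}$ and $\|P-P_k\|_{0,R}$ are $O(R^{k+1/2})$ for $R\ge s$. Hence the coefficients of $P_W$ and of $P-P_k$ up to degree $k$ are $O(s^{1/2})$. Together with $\Delta P=T$, this gives (8). □

The next lemma shows that a failure of flatness at a single scale controls the sublevel sets at all smaller scales. Comparison with polynomials from scale to scale is familiar from the study of nodal sets [13].

**Lemma 3.3:** *Let $k\ge1$, $\kappa=k+\frac12$ and $0<\theta<1/k$. There are $\rho_0,C>0$ with the following property. Let $W$ be admissible on $B_{2\rho}(x_0)$, with $\rho\le\rho_0$ and $|W(x_0)|\le\rho_0$, and let $0<s\le1$. If $W$ is not $(k,s)$-flat on $B_\rho(x_0)$, then $x_0$ is the center of an axis-parallel square $Q_0\subset B_\rho(x_0)$ with*
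$$\int_{Q_0}|W|^{-\theta}dx\le Cs^{-\kappa\theta}|Q_0|.$$

*Proof:* We shall choose, in this order, a small $\tau$, a large integer $N\ge\max(4,3/\tau)$, a small $\varepsilon\le\min(\tau,1/2)$, and a small $\rho_0$. Note that $\|W\|_{x_0,2\rho}\le C\rho_0$.

Put $d(x,R)=(\rho/R)^\kappa\|W\|_{x,R}$. For a square $Q$ with center $x\in B_\rho(x_0)$ and side $r\le\rho$, let $M(Q)=\|W\|_{x,r}$. Call $Q$ *dominant* if
$$\max\{1,d(x,R)\}\le N^\kappa d(x,r)\quad\text{for all }R\in[r,\rho].$$
Let $r_0$ maximize $d(x_0,\cdot)$ on $[s\rho,\rho]$. By hypothesis the maximum exceeds one. So the square $Q_0$ with center $x_0$ and side $r_0$ is dominant, and $M(Q_0)\ge s^\kappa$.

*Step 1: approximation on a dominant square.* Let $Q$ be dominant and $M=M(Q)$. Set $\rho'=\rho/(Nd(x,r)^{1/\kappa})\le\rho$ and $s'=r/\rho'=NM^{1/\kappa}$. For small $\rho_0$ we have $s'\le1$, and dominance shows that $W$ is $(k,s')$-flat on $B_{\rho'}(x)$. Apply (7) and discard the terms of degree $k+1$. This gives a polynomial $P$ of degree at most $k$ with
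$$\|W-P\|_{x,r}\le C(s')^{k+1}=CN^{k+1}M^{1+1/(2\kappa)}\le\varepsilon M,\tag{9}$$
provided that $\rho_0$ is small. In particular, $M/2\le\|P\|_{x,r}\le2M$.

*Step 2: dominance is inherited.* Divide $Q$ into $N^2$ equal squares, and let $Q'$ be one of them, with center $x'$. Since $P$ has degree at most $k$, we have $\sup_{Q'}|P|\ge c_kN^{-k}M$. For $\varepsilon\le c_kN^{-k}/2$, estimate (9) gives
$$M(Q')\ge\tfrac12\sup_{Q'}|P|\ge\tfrac12c_kN^{-k}M.\tag{10}$$
Thus $d(x',r/N)\ge\frac12c_kN^{1/2}d(x,r)\ge4^\kappa d(x,r)$ if $N$ is large. For $R\in[r/N,\rho]$ there are three cases.

- If $R\le r/4$, then $B_R(x')\subset B_r(x)$, and so $d(x',R)\le N^\kappa d(x,r)$.
- If $r/4\le R\le\rho/4$, then $B_R(x')\subset B_{4R}(x)$, and so $d(x',R)\le4^\kappa N^\kappa d(x,r)$.
- If $R\ge\rho/4$, then $d(x',R)\le4^\kappa C\rho_0\le1\le N^\kappa d(x,r)$.

Hence $Q'$ is dominant.

*Step 3: summation.* Call $Q'$ *bad* if $\inf_{Q'}|W|<\tau M$. The oscillation of $P$ on $Q'$ is at most $3M/N\le\tau M$, so $|P|\le3\tau M$ on every bad square. By (10) and (T2),
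$$\sum_{Q'\text{ bad}}\frac{|Q'|}{M(Q')^\theta}\le2^\theta\int_{Q\cap\{|P|\le3\tau M\}}|P|^{-\theta}dx\le C_{k,\theta}\,\tau^{1/k-\theta}\frac{|Q|}{M^\theta}\le\frac12\,\frac{|Q|}{M^\theta},\tag{11}$$
where the last inequality fixes $\tau$. The other squares contribute at most $\tau^{-\theta}|Q|M^{-\theta}$ to the integral of $|W|^{-\theta}$.

Start with $Q_0$ and keep subdividing the bad squares. By (11) and the boundedness of $M(\cdot)$, their total area tends to zero. Summing over the generations gives
$$\int_{Q_0}|W|^{-\theta}dx\le2\tau^{-\theta}|Q_0|M(Q_0)^{-\theta}\le Cs^{-\kappa\theta}|Q_0|.\qquad\square$$

Let $W(x_0)=0$. The *order* of $W$ at $x_0$ is the least integer $k\ge1$ for which $r^{-k-1/2}\|W\|_{x_0,r}$ is unbounded as $r\to0$. It is infinite if there is no such integer. For smooth functions this is the usual order of a zero. If $W$ is admissible near $x_0$, Lemma 3.3 shows that
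$$W\text{ has order }k<\infty\text{ at }x_0\quad\Longrightarrow\quad|W|^{-\theta}\text{ is integrable near }x_0\text{ for }0<\theta<1/k.\tag{12}$$

### 3.2. Analytic targets

We now exclude zeros of infinite order. At such a zero the flow is formally a shear flow, and the main point is that its formal series converges.

**Lemma 3.4:** *Let $z_d$ be analytic near $x_0$, and let $W$ be admissible near $x_0$ and of infinite order there. Then $W=0$ near $x_0$.*

*Proof:* Let $x_0=0$. For every $k$, the function $W$ is $(k,0)$-flat on a small disc. By Lemma 3.2, $U$ has an asymptotic power series $\hat U$ at $0$. It solves (6) formally with $f=0$, and $\hat w=0$.

The first equation shows that $\hat\omega$ depends only on $x_1$. Then $\hat\xi=\alpha(b\hat\omega'-\nu\hat\omega'')$ also depends only on $x_1$, and so $\hat\lambda_1$ is formally harmonic. With $A=2\partial_1\hat\lambda_1$, the last equation becomes
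$$\alpha\nu^2\hat\omega''''-\alpha b^2\hat\omega''+(\sigma+A)\hat\omega=\zeta,\qquad\Delta A=0.\tag{13}$$

Suppose first that $\hat\omega=0$, which is always the case if $W$ has two components. Then $\hat\xi=0$, and $\zeta=0$ near $0$ by analyticity. By (6), the vector $(w,\omega,\xi)$ satisfies the hypotheses of (T1), so it vanishes near $0$. Since $\nabla y_2=(\omega+\partial_2w,-\partial_1w)$, the field $y$ is constant there, and $W=0$.

Now let $\hat\omega\ne0$, so that $W=w$. We claim that $\hat\omega$ and $A$ converge. If $\partial_2A=0$, then $A$ is an affine function of $x_1$. In this case (13) is a nonsingular linear ordinary differential equation with analytic data, and its formal solutions converge.

Otherwise write $\partial_2A=\sum_jA_j(x_1)x_2^j$ and $\partial_2\zeta=\sum_j\zeta_j(x_1)x_2^j$. From (13),
$$\zeta_j=\hat\omega A_j,\qquad A_j''=-(j+1)(j+2)A_{j+2}.\tag{14}$$
Choose $j$ such that $A_j\ne0$ vanishes to the lowest order at $0$. Then $A_{j+2}/A_j$ is a formal power series. It equals the quotient $\zeta_{j+2}/\zeta_j$ of two convergent series, so it converges. By (14),
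$$A_j''=-(j+1)(j+2)\frac{\zeta_{j+2}}{\zeta_j}A_j.\tag{15}$$
This equation is nonsingular, and so $A_j$ converges. Hence $\hat\omega=\zeta_j/A_j$ converges, and solving (13) for $A$ proves the claim.

It follows that $\hat\xi$ converges. So does $\hat\lambda_1$, being a formally harmonic series whose $x_1$-derivative converges. We identify these series with their sums and set
$$Y=(w,\ \omega-\hat\omega,\ \xi-\hat\xi,\ \lambda_1-\hat\lambda_1).$$
This vector vanishes to infinite order at $0$. Subtracting the equations gives
$$\begin{aligned}\Delta Y_1&=-\partial_2Y_2,\qquad\Delta Y_4=-\partial_2Y_3,\\ \nu\Delta Y_2&=y\cdot\nabla Y_2+\hat\omega'Y_1-Y_3/\alpha,\\ \nu\Delta Y_3&=-y\cdot\nabla Y_3-\hat\xi'Y_1+(\sigma+2\partial_1\lambda_1)Y_2+2\hat\omega\,\partial_1Y_4+a\cdot\nabla Y_1.\end{aligned}\tag{16}$$
By (T1), $Y=0$ near $0$. □

The *maximal contact order* is the supremum of the orders of the zeros of the functions $y_i-b$, where $b$ runs through the bounds of the $i$-th component and $i=1,2$. We set it equal to one if $Z=\emptyset$.

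**Theorem 3.5:** *Let Assumption 3.1 hold and let $z_d$ be analytic in $\tilde\Omega$. Then $|Z|=0$. If moreover $Z_1\cap Z_2=\emptyset$, then the maximal contact order $k$ is finite, and $m(t)\le C_\theta t^\theta$ for every $\theta\in(0,1/k)$. For $k\le4$, the value $\theta=1/k$ is allowed.*

*Proof:* For $x\in Z_1$, put $W_x=y_1-y_1(x)$ if $x\notin Z_2$, and $W_x=y-y(x)$ if $x\in Z_2$. This function is admissible near $x$.

Suppose that $W=W_{x_0}$ has infinite order at some $x_0\in Z_1$. By Lemma 3.4, $x_0$ lies in the interior $\mathcal O$ of $\{x\in\Omega:W(x)=0\}$. Move from $x_0$ in the $x_2$-direction to the first point $x^*\notin\mathcal O$. In $\mathcal O$ we have $\partial_2y_2=-\partial_1y_1=0$, so $y(x^*)=y(x_0)$. Therefore $x^*\in Z_1\subset\tilde\Omega$ and $W_{x^*}=W$. In every neighborhood of $x^*$, the function $W$ vanishes on a set of positive measure. By (12), its order at $x^*$ is infinite. Lemma 3.4 now gives $x^*\in\mathcal O$, a contradiction.

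Thus $W_x$ has finite order at every $x\in Z_1$. By (12), both $Z_1\setminus Z_2$ and $Z_1\cap Z_2$ are null sets. By symmetry, $|Z|=0$.

Let $Z_1\cap Z_2=\emptyset$. By (12) and compactness, $|w|^{-\theta_0}\in L^1(\Omega)$ for some $\theta_0>0$. This implies $\sup_{B_r(x)}|w|\ge cr^{2/\theta_0}$ for all discs in $\Omega$, and hence $k<\infty$. Applying (12) again gives $|w|^{-\theta}\in L^1(\Omega)$ for all $\theta<1/k$. Chebyshev's inequality then bounds $m$.

Finally, $y\in C^{4,\delta}_{loc}(\tilde\Omega)$ for every $\delta<1$. So for $k\le4$, some derivative of order at most $k$ is nonzero at each zero of $w$, and (T3) applies. □

### 3.3. Smooth targets and the full box

Near a point of $Z_1\cap Z_2$, statement (12) controls the vector $W$ but not its individual components. To control these, we eliminate the unknowns from (13). For a scalar function $\eta$, let
$$\mathcal D[\eta]=\det\begin{pmatrix}\eta&\partial_1\eta&\Delta\eta\\ \partial_2\eta&\partial_2\partial_1\eta&\partial_2\Delta\eta\\ \partial_2^2\eta&\partial_2^2\partial_1\eta&\partial_2^2\Delta\eta\end{pmatrix},$$
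and let $\mathcal D'[\eta]$ be the same expression with $\partial_1$ and $\partial_2$ exchanged. We define
$$\mathcal D_1=\mathcal D[\partial_2\operatorname{curl}z_d],\qquad\mathcal D_2=\mathcal D'[\partial_1\operatorname{curl}z_d].\tag{17}$$

**Lemma 3.6:** *There is an absolute integer $n_0\ge1$ such that $|\mathcal D_1(x)|\le Cs^{1/2}\rho^{-n_0}$ whenever $W$ is admissible and $(10,s)$-flat on $B_\rho(x)$.*

*Proof:* Denote by hats the components of the polynomial in Lemma 3.2. Write $\varphi\approx_j\psi$ if all derivatives of $\varphi-\psi$ at $x$ up to order $j$ are bounded by $Cs^{1/2}\rho^{-n}$, with an absolute exponent $n$. By (7), such relations may be multiplied by components of $P$ and by their derivatives. By (8), $\hat w\approx_{10}0$, and (6) with $f=0$ holds in the sense of $\approx_9$.

Let $\omega_0(x_1)$ be the restriction of $\hat\omega$ to the horizontal line through $x$, and let $\xi_0=\alpha(b\omega_0'-\nu\omega_0'')$. The equations give, one after the other,
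$$\partial_2\hat\omega\approx_80,\qquad\hat\omega\approx_9\omega_0,\qquad\hat\xi\approx_7\xi_0,\qquad\Delta\hat\lambda_1\approx_60,$$
$$\zeta\approx_5-\nu\xi_0''-b\xi_0'+(\sigma+2\partial_1\hat\lambda_1)\omega_0.$$
Since $\Delta\partial_1\partial_2\hat\lambda_1\approx_40$, there is a harmonic polynomial $\varphi\approx_42\partial_1\partial_2\hat\lambda_1$. Thus $\partial_2\zeta\approx_4\eta:=\omega_0\varphi$. Now
$$\partial_1\eta=\omega_0'\varphi+\omega_0\partial_1\varphi,\qquad\Delta\eta=\omega_0''\varphi+2\omega_0'\partial_1\varphi.$$
So the three columns in $\mathcal D[\eta]$ lie in the span of the two vectors $(\partial_2^i\varphi)_{i=0}^2$ and $(\partial_2^i\partial_1\varphi)_{i=0}^2$. Hence $\mathcal D[\eta]=0$. The assertion follows, because $\mathcal D$ is a cubic polynomial in the derivatives up to order four. □

**Theorem 3.7:** *Let Assumption 3.1 hold, and let the zeros of $\mathcal D_1$ and $\mathcal D_2$ in $Z$ have order at most $j$, where $j\ge1$. Then $|Z|=0$ and $m(t)\le Ct^{\theta(j)}$, where $\theta(j)\in(0,1)$ depends only on $j$.*

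*Proof:* After shrinking $\mathcal K$, (T3) gives $|\mathcal K\cap\{|\mathcal D_1|<\delta\}|\le C\delta^{1/j}$. Set $n_1=2n_0+3$. For small $t$, let $\delta=t^{1/(22n_1)}$. Then $B_{2\delta}(x)\subset\mathcal K$ whenever $|w(x)|\le t$.

For either form of $W$, let $E$ be the set of points $x$ such that $|W(x)|\le t$, $|\mathcal D_1(x)|\ge\delta$, and $W$ is admissible on $B_{2\delta}(x)$. If $x\in E$, then $W$ is not $(10,\delta^{n_1})$-flat on $B_\delta(x)$. Otherwise Lemma 3.6 would give $\delta\le C\delta^{3/2}$, which is false for small $t$. By Lemma 3.3 with $k=10$ and $\theta=1/11$, the point $x$ is the center of a square $Q\subset\mathcal K$ with
$$\int_Q|W|^{-1/11}dx\le C\delta^{-n_1}|Q|.$$
Besicovitch's theorem provides a cover of $E$ by such squares with bounded overlap. Therefore
$$|E|\le Ct^{1/11}\delta^{-n_1}=Ct^{1/22}.\tag{18}$$

The vector $W=(w,y_2-b')$ is admissible on every small disc in $\mathcal K$. For this choice, (18) yields
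$$|\{|W|\le t\}|\le Ct^{1/22}+C\delta^{1/j}\le Ct^{\theta_1},\qquad\theta_1=\frac1{22n_1j}.\tag{19}$$

Next take $W=w$. If $|w(x)|\le t$ and $w$ is not admissible on $B_{2\delta}(x)$, then $y_2$ attains a bound $b'$ in this disc. Since $t\le\delta$, it follows that $|(w,y_2-b')(x)|\le C\delta$. By (19), such points form a set of measure at most $C\delta^{\theta_1}$. Together with (18), this gives
$$|\{|w|\le t\}|\le C\big(t^{1/22}+\delta^{1/j}+\delta^{\theta_1}\big)\le Ct^{\theta_1/(22n_1)}.$$
The second component is treated in the same way, using $\mathcal D_2$. □

**Remark 3.8:** If $z_d$ is analytic and $\tilde\Omega$ is connected, the hypothesis on the determinants holds for some $j$ unless one of them vanishes identically.

For any smooth $z_d$ and almost every polynomial field $\pi$ of degree at most six, the target $z_d+\pi$ satisfies the hypothesis with $j=1$ on all of $\tilde\Omega$. Indeed, the nine matrix entries are independent linear functionals of $\pi$ at each point. By parametric transversality, for almost every $\pi$ the matrix avoids the matrices of rank at most one, which have codimension four, and meets those of rank two transversally.

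## 4. Semi-smooth Newton Method

Let $\chi_i(y)$ be the indicator function of $\{y_i\le y_{a,i}\}\cup\{y_i\ge y_{b,i}\}$, and put $G(\mathbf x)=G_{\chi(y)}(\mathbf x)$. The following is Algorithm 4.1 of [9], with the adjoint equation read in the very weak sense.

**Algorithm 4.1:**

(1) *Choose $\mathbf x_0=(y_0,\lambda_0)\in(\hat y,0)+X$ and set $n=1$.*

(2) *Compute $\mathbf x_n=(y_n,\lambda_n)$ from*
$$G(\mathbf x_{n-1})(\mathbf x_n-\mathbf x_{n-1})=-F(\mathbf x_{n-1}).$$
*Put $u_n=\alpha^{-1}\mathcal B^\star\lambda_n$ and $\mu_n=\gamma\beta(y_{n-1})+\gamma\chi(y_{n-1})(y_n-y_{n-1})$. Increase $n$ by one and repeat.*

Thus $\mu_n$ equals $\gamma(y_n-y_b)$ on the upper active set, $\gamma(y_n-y_a)$ on the lower active set, and zero elsewhere. We write $\mathbf e_n=\mathbf x_n-\bar{\mathbf x}$. The first theorem does not use Assumption 3.1. By Remark 2.2, it contains [9, Theorem 4.2].

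**Theorem 4.2:** *Let the stationary point $\bar{\mathbf x}$ satisfy (SSC). If $\|\mathbf e_0\|_X$ is small enough, the iterates are uniquely determined and converge superlinearly to $\bar{\mathbf x}$, with*
$$\|\mathbf e_n\|_X\le C\big(\|\mathbf e_{n-1}\|_X+m(C\|\mathbf e_{n-1}\|_X)\big)\|\mathbf e_{n-1}\|_X.\tag{20}$$
*Moreover, $\|u_n-\bar u\|+\|\mu_n-\bar\mu\|=o(\|\mathbf e_{n-1}\|_X)$.*

*Proof:* Let $\mathbf x^j=(y^j,\lambda^j)\to\bar{\mathbf x}$. Along a subsequence, $\chi(y^j)$ converges weakly* in $\mathbf L^\infty$ to some $\chi$ with $\chi^+\le\chi\le1$. Products of components of elements of the unit ball of $\mathcal W$ form a relatively compact subset of $L^1(\Omega)$. Hence $G(\mathbf x^j)\to G_\chi(\bar{\mathbf x})$ in operator norm. The limit is invertible by Lemma 2.3. It follows that $G(\mathbf x)^{-1}$ exists and is uniformly bounded near $\bar{\mathbf x}$.

Apart from the term containing $\beta$, the map $F$ is a continuous polynomial of degree two. Therefore
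$$G(\mathbf x_{n-1})\mathbf e_n=\gamma(\mathcal R,0)+O(\|\mathbf e_{n-1}\|_X^2),\tag{21}$$
where $\mathcal R=\beta(\bar y)-\beta(y_{n-1})+\chi(y_{n-1})(y_{n-1}-\bar y)$. An upper bound $b$ contributes to $\mathcal R_i$ the term
$$(\bar y_i-b)\big(\mathbf 1_{\{\bar y_i>b\}}-\mathbf 1_{\{y_{n-1,i}\ge b\}}\big).\tag{22}$$
Let $t=\|y_{n-1}-\bar y\|_{\mathbf L^\infty}\le C\|\mathbf e_{n-1}\|_X$. The term (22) is bounded by $t$ and vanishes outside $\{0<|\bar y_i-b|\le t\}$. Lower bounds behave in the same way. Hence
$$\|\mathcal R\|_{\mathbf L^1}\le t\,m(t),\qquad\|\mathcal R\|\le2t\,m(t)^{1/2}.$$
Since $\mathbf L^1(\Omega)$ maps continuously into $\mathcal W'$, estimate (20) follows. As $m(t)\to0$, the iterates remain near $\bar{\mathbf x}$ and converge superlinearly. The last assertion follows from $\alpha(u_n-\bar u)=\mathcal B^\star(\lambda_n-\bar\lambda)$ and $\mu_n-\bar\mu=\gamma\chi(y_{n-1})(y_n-\bar y)-\gamma\mathcal R$. □

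Combining this with Sect. 3, we arrive at the main result.

**Theorem 4.3:** *Let $\nu,\alpha,\gamma>0$ be arbitrary, let $(\bar y,\bar u)$ be a stationary local solution of $(\mathcal P_\gamma)$, and let Assumption 3.1 hold. Suppose that one of the following is true:*

(A) *$z_d$ is analytic in $\tilde\Omega$;*

(D) *the zeros of $\mathcal D_1$ and $\mathcal D_2$ in $\tilde\Omega$, or just in $Z$, have order at most $j$, where $j\ge1$.*

*Then quadratic growth holds if and only if, for every $\mathbf x_0$ in a neighborhood of $\bar{\mathbf x}$, the iterates are uniquely determined and converge superlinearly to $\bar{\mathbf x}$. In that case the estimate*
$$\|\mathbf e_n\|_X\le C\|\mathbf e_{n-1}\|_X^{1+\theta}\tag{23}$$
*is valid in each of the following situations.*

(i) *(A) holds and only one component is constrained, or more generally $Z_1\cap Z_2=\emptyset$. Then the maximal contact order $k$ is finite, and every $\theta\in(0,1/k)$ is allowed. If $k\le4$, then $\theta=1/k$ is allowed.*

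(ii) *(D) holds. Then (23) is valid with an exponent $\theta=\theta(j)>0$ that does not depend on $\nu$, $\alpha$, $\gamma$, $g$, the bounds or the local solution.*

*Proof:* By Theorem 3.5 or Theorem 3.7, $|Z|=0$. If quadratic growth holds, Lemma 2.4 gives (SSC), and Theorem 4.2 applies. Conversely, uniqueness of the step from $\mathbf x_0=\bar{\mathbf x}$ means that $G(\bar{\mathbf x})=G_{\chi^+}(\bar{\mathbf x})$ is injective. Lemma 2.4 then gives quadratic growth. Finally, inserting the bounds for $m$ from Theorems 3.5 and 3.7 into (20) yields (23). □

Under (23), the accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ steps.

## 5. Examples

We conclude by showing that the threshold in Theorem 4.3 (i) is attained by actual sequences of iterates, and that Assumption 3.1 alone does not give an order.

**Theorem 5.1:** *Let $\Omega=B_2(0)$, $\tilde\Omega=B_1(0)$, $g=0$ and $\nu,\gamma>0$. In each case below there are $\alpha>0$, a single constraint $y_1\le b$ with constant $b$, and a target $z_d\in\mathbf C^\infty(\bar\Omega)$ such that $(\mathcal P_\gamma)$ has a unique global solution. This solution is stationary and satisfies Assumption 3.1 and (SSC). For all small $\mathbf e_0$ in a nonempty open cone, the following holds.*

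(i) *For any given even $k\ge2$, the target can be chosen analytic in $\tilde\Omega$, with maximal contact order $k$ and*
$$c\|\mathbf e_{n-1}\|_X^{1+1/k}\le\|\mathbf e_n\|_X\le C\|\mathbf e_{n-1}\|_X^{1+1/k}\quad\text{for all }n\ge1.$$

(ii) *The target can be chosen such that*
$$\|\mathbf e_n\|_X\ge c\,\frac{\|\mathbf e_{n-1}\|_X}{\log^2\|\mathbf e_{n-1}\|_X}\quad\text{for all }n\ge1.$$

*Proof: The data.* Let $S(x)=c_Sx_2\exp(-1/(1-|x|^2))$ in $\tilde\Omega$ and $S=0$ elsewhere, where $c_S>0$ is such that $\max S=\pi$. The only positive critical value of $S$ is $\pi$. Hence $\Sigma=\{S=\pi/2\}$ is a compact regular curve in $\tilde\Omega$.

We take an odd smooth function $\Theta$ whose maximum $b>0$ over $[-\pi,\pi]$ is attained only at $\pi/2$. In case (i), let $\Theta(s)=\int_0^s\cos^{k-1}\tau\,d\tau$. In case (ii), let $b-\Theta(s)=\exp(-1/|s-\pi/2|)$ near $\pi/2$. Put
$$\psi(x)=\int_{-\infty}^{x_2}\Theta(S(x_1,\tau))\,d\tau,\qquad\bar y=(\partial_2\psi,-\partial_1\psi).$$
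The integrand is odd in $\tau$, so $\psi$ is smooth and vanishes outside $\tilde\Omega$. Moreover, $w=\bar y_1-b\le0$, with equality exactly on $\Sigma$.

In case (i), $\psi$ is analytic in $\tilde\Omega$. It suffices to check this for $\psi(x_1,0)$. After the substitution $\tau=(1-x_1^2)^{1/2}\tau'$, the integrand is holomorphic in $x_1$ near each point of $(-1,1)$ and bounded uniformly in $\tau'\in(-1,0)$, which proves the claim.

Let $f_0=-\nu\Delta\bar y+(\bar y\cdot\nabla)\bar y$. Solve $-\Delta\bar p=\operatorname{div}f_0$ in $H_0^1(\tilde\Omega)$, extend $\bar p$ by zero, and put $\bar u=f_0+\nabla\bar p$ in $\tilde\Omega$. Then the state equation holds in $\Omega$. The field $\bar u$ is solenoidal and smooth on the closed unit disc. By extending its stream function, we extend it to a solenoidal field $\tilde u\in\mathbf C_c^\infty(\Omega)$. Define
$$\bar\lambda=\alpha\tilde u,\qquad z_d=\bar y-\nu\Delta\bar\lambda-(\bar y\cdot\nabla)\bar\lambda+(\nabla\bar y)^T\bar\lambda.$$
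Then (2) holds with $\bar\mu=0$, and in case (i) the target is analytic in $\tilde\Omega$.

Choose $\alpha$ so small that $\|\nabla\bar\lambda\|_{\mathbf L^\infty}\le1/4$. Then $|c(v,v,\bar\lambda)|=|c(v,\bar\lambda,v)|\le\frac14\|v\|^2$. This gives (SSC), and (5) shows that $(\bar y,\bar u)$ is the unique global solution.

*One step.* Let $\mathbf e=(v,\ell)$ be a small error and let $\mathbf e^+=(v^+,\ell^+)$ be the next one. By (22), $\mathcal R=(|w|\mathbf 1_{\mathcal A},0)$ with $\mathcal A=\{|w|\le v_1\}$. Put $r=\|\mathcal R\|_{\mathbf L^1}$. As $\mathbf e\to0$, the set $\mathcal A$ lies in arbitrarily small neighborhoods of $\Sigma$, and $G(\bar{\mathbf x}+\mathbf e)\to G(\bar{\mathbf x})$ in norm. So (21) gives
$$\mathbf e^+=\gamma(v^*,\ell^*)+o(r)+O(\|\mathbf e\|_X^2),\qquad(v^*,\ell^*):=G(\bar{\mathbf x})^{-1}(\mathcal R,0),$$
and $\|(v^*,\ell^*)\|_X\le Cr$.

Fix a solenoidal $v^0\in\mathbf C_c^\infty(\tilde\Omega)$ with $v_1^0=1$ near $\Sigma$. Since $v^0$ is supported in $\tilde\Omega$, there is an $h^0$ with $(v^0,h^0)\in\mathcal T$. By (4) and the Cauchy-Schwarz inequality for the positive form $q_0$ on $\mathcal T$,
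$$r^2=(\mathcal R,v^0)^2\le q_0(v^0,h^0)\,(\mathcal R,v^*)\le q_0(v^0,h^0)\,r\sup_{\mathcal A}v_1^*.$$
Since $\mathcal W$ embeds in $\mathbf C^{0,1/2}(\bar\Omega)$, we obtain $\max_\Sigma v_1^*\ge cr$ for small $\mathbf e$. Thus there are $c_1,C_1>0$ with
$$\max_\Sigma v_1^+\ge2c_1r-C\|\mathbf e\|_X^2,\qquad\|\mathbf e^+\|_X\le\tfrac12C_1r+C\|\mathbf e\|_X^2.\tag{24}$$

*An invariant cone.* Choose $0<c_2<c_1/C_1$ so small that the open cone
$$\mathcal C=\{\mathbf e=(v,\ell):\max_\Sigma v_1>c_2\|\mathbf e\|_X\}$$
contains $(v^0,0)$. If $\mathbf e\in\mathcal C$, Hölder continuity gives $v_1\ge\frac12c_2\|\mathbf e\|_X$ on a disc of fixed radius centered on $\Sigma$. Also, $|v_1|\le C\|\mathbf e\|_X$ everywhere. Integrating over the level curves of $S$, we find that $r$ is comparable to $\|\mathbf e\|_X^{1+1/k}$ in case (i).

In case (ii), let $t=\frac12c_2\|\mathbf e\|_X$. The part of the disc where $t/2\le|w|\le t$ belongs to $\mathcal A$ and has measure at least $c/\log^2t$. Hence $r\ge c\|\mathbf e\|_X/\log^2\|\mathbf e\|_X$.

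In both cases $\|\mathbf e\|_X^2=o(r)$. By (24), $\mathbf e^+\in\mathcal C$ and $\|\mathbf e^+\|_X$ is comparable to $r$. The errors remain small by Theorem 4.2, so the assertions follow by induction. □

In case (ii), $\log(1/\|\mathbf e_n\|_X)=O(n\log n)$. The accuracy $\varepsilon$ then requires at least $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ steps, in contrast to the doubly logarithmic count under (23).

## References

[1] Alphonse, A., Dvurechensky, P., Sirotenko, C.: Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069 (2026).

[2] Aronszajn, N.: A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. J. Math. Pures Appl. *36*, 235–249 (1957).

[3] Brudnyi, Yu. A., Ganzburg, M. I.: On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. *7*, 345–356 (1973).

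[4] Caffarelli, L. A.: Interior a priori estimates for solutions of fully non-linear equations. Ann. Math. *130*, 189–213 (1989).

[5] Caffarelli, L. A., Friedman, A.: Partial regularity of the zero-set of solutions of linear and superlinear elliptic equations. J. Differ. Equations *60*, 420–433 (1985).

[6] Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. *12*, 981–1015 (1999).

[7] Casas, E.: Superlinear convergence of a semismooth Newton method for some optimization problems with applications to control theory. SIAM J. Optim. *34* (2024).

[8] Casas, E., Mateos, M.: Convergence analysis of the semismooth Newton method for sparse control problems governed by semilinear elliptic equations. SIAM J. Control Optim. *62* (2024).

[9] de los Reyes, J. C., Kunisch, K.: A semi-smooth Newton method for regularized state-constrained optimal control of the Navier-Stokes equations. Computing *78*, 287–309 (2006).

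[10] Fabre, C., Lebeau, G.: Prolongement unique des solutions de l'équation de Stokes. Comm. Partial Differ. Equations *21*, 573–596 (1996).

[11] Galdi, G. P.: An introduction to the mathematical theory of the Navier-Stokes equations: Steady-state problems, 2nd ed. New York: Springer 2011.

[12] Garofalo, N., Lin, F.-H.: Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. Indiana Univ. Math. J. *35*, 245–268 (1986).

[13] Hardt, R., Simon, L.: Nodal sets for solutions of elliptic equations. J. Differ. Geom. *30*, 505–522 (1989).

[14] Hintermüller, M., Ito, K., Kunisch, K.: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. *13*, 865–888 (2003).

[15] Hintermüller, M., Kunisch, K.: PDE-constrained optimization subject to pointwise constraints on the control, the state, and its derivative. SIAM J. Optim. *20*, 1133–1156 (2009).

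[16] Hinze, M., Vierling, M.: The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. Optim. Meth. Software *27*, 933–950 (2012).

[17] Ito, K., Kunisch, K.: Semi-smooth Newton methods for state-constrained optimal control problems. Sys. Control Lett. *50*, 221–228 (2003).

[18] Schiela, A.: A simplified approach to semismooth Newton methods in function space. SIAM J. Optim. *19*, 1417–1432 (2008).

[19] Temam, R.: Navier-Stokes equations: Theory and numerical analysis. Providence: AMS Chelsea 2001.

[20] Ulbrich, M.: Semismooth Newton methods for operator equations in function spaces. SIAM J. Optim. *13*, 805–841 (2003).

[21] Vexler, B.: Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641 (2026).

[22] Wachsmuth, D.: A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612 (2025).
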